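# A Short Proof of Invariant Feature Selection with Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du and Banerjee (2025) show that Invariant Risk Minimization (IRM) with an $L_0$ constraint selects exactly the invariant features. The sample size required is polynomial in the number of invariant features and logarithmic in the ambient dimension. We give a proof of about one page. At the population level, one gradient step in each environment shows that the IRM penalty pays for deleting all spurious features from the best pooled predictor. The passage to finite samples uses only the concentration of inner products, and no least-squares problem is solved. The argument also yields their theorem on population optima, and an explicit penalty threshold that is sharp up to a constant in the worst case.

## 1 INTRODUCTION

A predictor trained on pooled data will exploit any feature correlated with the label, even if the correlation changes between environments. IRM (Arjovsky et al., 2020) discourages this by asking for a predictor that is optimal in every environment. When features outnumber samples, interpolation defeats this requirement, and Zhou et al. (2022) proposed sparsity as a remedy. Du and Banerjee (2025, Theorem 1) corrected and generalized their analysis. With $d_{\rm inv}$ invariant features among $d$, they show that $\mathrm{poly}(d_{\rm inv})\log(|\mathcal E|d/\delta)$ samples per environment suffice for the invariant set to beat every other set of at most $d_{\rm inv}$ features.

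Their proof has two demanding parts. It compares empirical and population least-squares solutions on every feature subset, although the regression on a subset may be misspecified. It also computes the population penalty and bounds it away from zero on subsets containing a spurious feature. Both parts can be avoided.

**A deletion argument.** We compare the penalty with the risk that the spurious features save. Both are controlled by the squared norm of the spurious coefficients, so those coefficients need not be computed. Once they are deleted, the predictor is worse than the invariant one, because it lacks an invariant feature.

**No estimation step.** The penalty is a maximum of quadratic expressions. We bound the sampling error inside the maximum, so no estimator has to be analyzed.

**Scope.** Du and Banerjee state their theorem informally and defer its assumptions and constants to an appendix, which was not available to us. We prove the full conclusion of the stated theorem, for the same model and objective, under three conditions made explicit in Section 3.3. We cannot compare our constants with those in their appendix. Their separate result on iterative hard thresholding is not treated here.

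## 2 RELATED WORK

**Sparse IRM** The use of invariance to identify causal features goes back to Peters et al. (2016). The model and objective below are due to Zhou et al. (2022), with scale parameters added by Du and Banerjee (2025). The recovery theorem belongs to these two papers. Our contribution is the proof and the explicit bounds it gives.

**Invariant Regression** The closest ideas appear in Fan et al. (2024) and Gu et al. (2024), who treat more general models. They require the penalty weight to exceed a ratio between the bias of pooled regression and the variation of that bias across environments. For a particular model, this ratio must then be bounded. Lemma 1 makes a comparison in the same spirit, directly and with an explicit constant. The variational form (6) of the penalty is, up to a factor of two, the linear case of the adversarial regularizer of Gu et al. Zhang et al. (2026) prove support recovery for a different score, built from pairwise differences of least-squares coefficients and risks.

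**Sparse Concentration** Lemma 2 is the standard net argument for restricted isometries (Baraniuk et al., 2008; Vershynin, 2018). We include its proof, so that the only outside inputs to the main theorem are the scalar Bernstein inequality and the size of a net of the sphere.

## 3 PROBLEM SETTING

### 3.1 IRM SETTING

There are $m=|\mathcal E|$ environments, each supplying at least $n$ i.i.d. samples of $(x,y)\in\mathbb R^d\times\mathbb R$. Write $\mathbb E^e$ and $\hat{\mathbb E}^e$ for the population and sample means in environment $e$. Put $\|U\|_e^2=\mathbb E^eU^2$ and $\operatorname{avg}_e=\frac1m\sum_{e\in\mathcal E}$.

Let $\mathrm{Sp}(S)$ be the space of vectors supported in $S\subseteq[d]$. For $v\in\mathrm{Sp}(S)$, the risk and the minimax penalty in environment $e$ are

$$
\mathcal R^e(v)=\mathbb E^e(y-v^\top x)^2,\qquad
\mathcal J_S^e(v)=\mathcal R^e(v)-\min_{u\in\mathrm{Sp}(S)}\mathcal R^e(u).
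$$

Let $\mathcal R=\operatorname{avg}_e\mathcal R^e$ and $\mathcal J_S=\operatorname{avg}_e\mathcal J_S^e$. The loss with penalty weight $\rho>0$ is

$$
\mathcal L_S(v)=\mathcal R(v)+\rho\,\mathcal J_S(v),\qquad
\mathcal L(S)=\min_{v\in\mathrm{Sp}(S)}\mathcal L_S(v).
$$

A hat means that $\hat{\mathbb E}^e$ replaces $\mathbb E^e$. Up to normalization, $\hat{\mathcal L}$ is the objective in Equations (12) and (13) of Du and Banerjee (2025).

### 3.2 DATA GENERATION

The vector $x=(x_{\rm inv},x_s,x_r)$ has invariant, spurious and random blocks. In environment $e$,

$$
y=\gamma^\top x_{\rm inv}+\epsilon_{\rm inv},\qquad
x_s=y\,\zeta_s+\alpha^e\odot\epsilon_s,\qquad
x_r=\zeta_r\odot\epsilon_r, \tag{1}
$$

where $\odot$ is the entrywise product. The variables $x_{\rm inv},\epsilon_{\rm inv},\epsilon_s,\epsilon_r$ are independent, and their laws do not depend on $e$. The noises are centered. The coordinates of $\epsilon_s$ are uncorrelated, and we give them unit variance by absorbing their scales into $\alpha^e$.

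Let $S_{\rm inv}$ index the invariant block, and write

$$
k=d_{\rm inv}=|S_{\rm inv}|,\qquad \beta^*=(\gamma,0,0),\qquad \sigma^2=\mathbb E\epsilon_{\rm inv}^2 .
$$

For a spurious feature $j$, put $a_j^e=(\alpha_j^e)^2$ and $\bar a_j=\operatorname{avg}_e a_j^e$. We measure the scale of the spurious block by

$$
M=\mathbb E y^2\cdot\max_{|T|\le k}\|(\zeta_s)_T\|_2^2+\max_{e,j}a_j^e .
$$

If $u$ is supported on at most $k$ spurious coordinates, then (1) and Cauchy–Schwarz give

$$
\|u^\top x\|_e^2=\mathbb Ey^2\,(\zeta_s^\top u_s)^2+\sum_j a_j^eu_j^2\le M\|u\|_2^2. \tag{2}
$$

### 3.3 SELECTING INVARIANT FEATURES

**Assumption 1** (Sub-Gaussian data). There is $K\ge1$ such that, in each environment, every linear form $U$ in $(x,y)$ satisfies $\|U\|_{\psi_2}\le K\|U\|_e$.

Suppose the noise coordinates are independent. If they and the linear forms in $x_{\rm inv}$ satisfy this inequality with constant $K_0$, then the assumption holds with $K=O(K_0)$ (Vershynin, 2018, Proposition 2.6.1).

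**Assumption 2** (Every invariant feature matters). There is $g>0$ such that $\mathbb E\big((\gamma-b)^\top x_{\rm inv}\big)^2\ge g$ whenever $b\in\mathbb R^k$ has a zero coordinate.

One may take $g=\lambda_{\min}(\mathbb E x_{\rm inv}x_{\rm inv}^\top)\min_i\gamma_i^2$ when this is positive. If the assumption fails, a proper subset of $S_{\rm inv}$ has the same population loss as $S_{\rm inv}$.

**Assumption 3** (Every spurious feature varies). There is $\Delta>0$ such that $\operatorname{avg}_e(a_j^e-\bar a_j)^2\ge\Delta^2$ for every spurious $j$.

The gaps $|a_j^e-\bar a_j|$ are those in Equation (21) of Du and Banerjee (2025). We need a lower bound only on their mean square over environments.

## 4 ANALYSIS OF SPARSE IRM

### 4.1 THEORETICAL RESULTS

Below, $C$ and $c$ denote positive absolute constants, and $\delta\in(0,1)$.

**Theorem 1** (Sample complexity of sparse IRM). *Let Assumptions 1–3 hold, and put $\nu=1+\sigma^2/g$. Suppose that*

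$$
\rho\ge\frac{3M^2}{2\Delta^2},\qquad
n\ge CK^4\,\nu(\nu+\rho)\Big(k\log d+\log\frac m\delta\Big). \tag{3}
$$

*Then, with probability at least $1-\delta$,*

$$
\hat{\mathcal L}(S_{\rm inv})\le\hat{\mathcal L}_{S_{\rm inv}}(\beta^*)<\hat{\mathcal L}(S)
\qquad\text{for all } S\ne S_{\rm inv}\text{ with }|S|\le k. \tag{4}
$$

**Remark 1.** The outer inequality in (4) is the conclusion of Theorem 1 of Du and Banerjee (2025). Let $\beta_S^*$ minimize $\mathcal R$ on $\mathrm{Sp}(S)$. Since $\hat{\mathcal L}(S)\le\hat{\mathcal L}_S(\beta_S^*)$, we also get $\hat{\mathcal L}_{S_{\rm inv}}(\beta^*)<\hat{\mathcal L}_S(\beta_S^*)$. This is their Theorem 2, with no additional samples. □

**Remark 2.** Take $\rho$ of the order of its threshold, and treat $K$, $\sigma$, $\Delta$, $\mathbb Ey^2$ and $\max a_j^e$ as constants. If $\|\zeta_s\|_2$ is bounded, as in the scaling of Du and Banerjee, then $M=O(1)$. If $\zeta_s=\mathbf 1$, as in Zhou et al. (2022), then $M=O(k)$. Even for $g$ of order $1/k$, which is natural when $\|\gamma\|_2=1$, the factor $\nu(\nu+\rho)$ is $O(k^2)$ in the first case and $O(k^3)$ in the second. Thus $n=\mathrm{poly}(d_{\rm inv})\log(|\mathcal E|d/\delta)$ suffices. No lower bound on the entries of $\zeta_s$ is needed. □

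### 4.2 PROOFS

**Lemma 1** (The penalty pays for deletion). *Let $\lambda=M^2/\Delta^2$. If $|S|\le k$ and $S\ne S_{\rm inv}$, then*

$$
\mathcal R(v)+\lambda\mathcal J_S(v)\ge\sigma^2+g\qquad\text{for all }v\in\mathrm{Sp}(S).
$$

*Proof.* On $\mathrm{Sp}(S)$, the functions $\mathcal J_S$ and $\mathcal R$ differ by a constant. We may therefore assume that $v$ minimizes $\mathcal R$ there, so that $\nabla\mathcal R(v)$ vanishes on $S$. Let $w$ agree with $v$ on the spurious coordinates and be zero elsewhere.

By (1), $\mathcal R^e(u)=\mathcal R(u)+u^\top D^eu$ for all $u$. Here $D^e$ is diagonal, with entries $a_j^e-\bar a_j$ on the spurious coordinates and zero elsewhere. Hence $\nabla\mathcal R^e(v)$ equals $2D^ew$ on $S$. Take the step $u=D^ew/M\in\mathrm{Sp}(S)$. By (2),

$$
\mathcal J_S^e(v)\ge\mathcal R^e(v)-\mathcal R^e(v-u)
=2u^\top D^ew-\|u^\top x\|_e^2\ge\frac{\|D^ew\|_2^2}{M}.
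$$

Averaging over $e$ and using Assumption 3 gives $\lambda\mathcal J_S(v)\ge M\|w\|_2^2$. The vanishing gradient and (2) then bound the risk after deleting $w$:

$$
\mathcal R(v-w)=\mathcal R(v)+\operatorname{avg}_e\|w^\top x\|_e^2
\le\mathcal R(v)+M\|w\|_2^2\le\mathcal R(v)+\lambda\mathcal J_S(v).
$$

The residual of $v-w$ is the sum of three orthogonal terms: $\epsilon_{\rm inv}$, $(\gamma-v_{\rm inv})^\top x_{\rm inv}$ and $-v_r^\top x_r$. Since $|S|\le k$ and $S\neq S_{\rm inv}$, the vector $v_{\rm inv}$ has a zero coordinate. Assumption 2 gives $\mathcal R(v-w)\ge\sigma^2+g$. □

**Lemma 2** (Inner products concentrate). *Let $0<\eta\le1$ and $n\ge CK^4\eta^{-2}(k\log d+\log(m/\delta))$. With probability at least $1-\delta$,*

$$
\big|(\hat{\mathbb E}^e-\mathbb E^e)[UV]\big|\le\eta\,\|U\|_e\|V\|_e \tag{5}
$$

*for all $e$, all $|S|\le k$, and all linear forms $U,V$ in $(x_S,y)$.*

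*Proof.* It suffices to treat $|S|=k$. Fix $e$ and $S$. The forms make up a subspace of $L^2$ of dimension at most $k+1$, so its unit sphere has a $\frac14$-net $N$ with $|N|\le9^{k+1}$ (Vershynin, 2018, Corollary 4.2.13).

The bilinear form $B(U,V)=(\hat{\mathbb E}^e-\mathbb E^e)[UV]$ is symmetric, so its operator norm is $\|B\|=|B(U,U)|$ for some unit $U$. If $V\in N$ is nearest to $U$, then

$$
|B(U,U)-B(V,V)|=|B(U-V,U+V)|\le\|B\|/2 .
$$

Thus $\|B\|\le2\max_{V\in N}|B(V,V)|$.

For each $V\in N$, the variable $V^2-1$ is centered and has sub-exponential norm $O(K^2)$. Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3) gives $\Pr(|B(V,V)|>\eta/2)\le2\exp(-cn\eta^2/K^4)$. A union bound over at most $m\,d^k\,9^{k+1}$ triples $(e,S,V)$ finishes the proof. □

*Proof of Theorem 1.* Define $\eta>0$ by $\eta^{-2}=16\nu(\nu+\rho)$, and put $\theta=\eta+4\rho\eta^2$. Then $\eta\le\frac14$ and $\theta\le\frac1{2\nu}$. By (3) and Lemma 2, the event (5) has probability at least $1-\delta$, and we work on it.

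Fix $|S|\le k$ and $v\in\mathrm{Sp}(S)$, and let $r=y-v^\top x$. Since $r^2-(r-U)^2=2rU-U^2$, the definition of the penalty reads

$$
\mathcal J_S^e(v)=\max_U\ \mathbb E^e[2rU-U^2], \tag{6}
$$

where $U$ ranges over linear forms in $x_S$. The same formula holds with hats. By (5) and the AM–GM inequality,

$$
\big|(\hat{\mathbb E}^e-\mathbb E^e)[2rU-U^2]\big|
\le2\eta\|r\|_e\|U\|_e+\eta\|U\|_e^2
\le4\eta^2\mathcal R^e(v)+\tfrac12\|U\|_e^2 .
$$

Rescaling $U$ in (6) shows that $\max_U\mathbb E^e[2rU-tU^2]=\mathcal J_S^e(v)/t$ for $t>0$. Taking $t=\frac32$ and $t=\frac12$, and averaging over $e$, we obtain

$$
\tfrac23\mathcal J_S(v)-4\eta^2\mathcal R(v)\le\hat{\mathcal J}_S(v)\le2\mathcal J_S(v)+4\eta^2\mathcal R(v).
$$

Also $|\hat{\mathcal R}(v)-\mathcal R(v)|\le\eta\mathcal R(v)$, by (5) with $U=V=r$. Therefore

$$
(1-\theta)\mathcal R(v)+\tfrac23\rho\,\mathcal J_S(v)\le\hat{\mathcal L}_S(v)\le(1+\theta)\mathcal R(v)+2\rho\,\mathcal J_S(v). \tag{7}
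$$

For $S=S_{\rm inv}$ and $v=\beta^*$, the residual $\epsilon_{\rm inv}$ is orthogonal to $x_{\rm inv}$. The population penalty is then zero and the risk is $\sigma^2$. For any other $S$, Lemma 1 applies to the left side of (7), because $\frac23\rho\ge\lambda$ and $\mathcal J_S\geq 0$. Since $\theta(\sigma^2+g)\le g/2$, we conclude that

$$
\hat{\mathcal L}_{S_{\rm inv}}(\beta^*)\le(1+\theta)\sigma^2<\sigma^2+\frac g2\le(1-\theta)(\sigma^2+g)\le\hat{\mathcal L}(S).
$$

The first inequality in (4) holds by definition. □

### 4.3 THE PENALTY WEIGHT

The informal theorem of Du and Banerjee leaves $\rho$ unspecified. The next result, which is not used above, shows that both appearances of $\rho$ in (3) are needed.

**Proposition 1.** *In (1), let $x_{\rm inv}$ and all noises be standard Gaussian, and let $\gamma=k^{-1/2}\mathbf 1$. Take $k$ spurious features with $\zeta_s=\mathbf 1$ and $a_j^e=1+h_e$, where $|h_e|\le\frac12$, $\operatorname{avg}_eh_e=0$ and $\operatorname{avg}_eh_e^2=\Delta^2>0$. Draw $n$ samples from each environment, all independently.*

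1. *If $\rho\le M^2/(32\Delta^2)$, then recovery of $S_{\rm inv}$ fails with probability tending to one as $n\to\infty$.*
2. *If $k\le n\le\rho k/192$, then recovery fails with probability at least $1/24$.*

*Proof.* For the first claim, let $S$ be the spurious block. On $\mathrm{Sp}(S)$, all the risk minimizers have the form $(t/k)\mathbf 1$, and along this line

$$
\mathcal R^e=2(1-t)^2+(1+h_e)t^2/k .
$$

The pooled minimum is $2/(2k+1)\le\frac23$, attained at $t=2k/(2k+1)$. At that point $\mathcal R^e$ has derivative $2h_et/k$. Its leading coefficient is at least $2$, so $\mathcal J_S^e\le h_e^2/(2k^2)$. As $M\le4k$,

$$
\mathcal L(S)\le\frac23+\frac{\rho\Delta^2}{2k^2}\le\frac{11}{12}<1=\mathcal L(S_{\rm inv}).
$$

The second-moment matrices of both blocks are positive definite, so the empirical losses converge to these population losses by the law of large numbers.

For the second claim, let $Z=mn\min_v\hat{\mathcal J}_{S_{\rm inv}}(v)$. This is the difference between the residual sums of squares of two nested, correctly specified Gaussian regressions, of ranks $k$ and $mk$. Thus $Z$ is chi-squared with $(m-1)k\ge mk/2$ degrees of freedom. By the Paley–Zygmund inequality, $Z\ge mk/4$ with probability at least $1/12$. In that case $\hat{\mathcal L}(S_{\rm inv})\ge\rho k/(4n)\ge48$. Meanwhile $\hat{\mathcal L}(\emptyset)$ has mean $2$, so it exceeds $48$ with probability at most $1/24$. □

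**Remark 3.** Suppose each spurious feature is only known to have a gap $|a_j^e-\bar a_j|\ge\Delta_0$ in some environment. Theorem 1 then applies with $\Delta^2=\Delta_0^2/m$, at the cost of a factor $m$ in the sample size. This cost is unavoidable. Take $h=(\frac12,-\frac12,0,\dots,0)$ in Proposition 1, and consider a guarantee with $\delta<1/24$ that holds for a fixed $\rho$ and all $n\ge n_0$. The first claim forces $\rho=\Omega(m)$, and the second then forces $n_0=\Omega(m)$. Logarithmic dependence on $m$ therefore needs more than a gap in one environment. □

## 5 CONCLUSIONS

Recovery by $L_0$-constrained IRM rests on one comparison. Spurious coefficients $w$ save at most $M\|w\|_2^2$ in pooled risk and incur a penalty of at least $(\Delta^2/M)\|w\|_2^2$. Once $\rho$ is of order $M^2/\Delta^2$, they cannot make up for the invariant feature that every competing subset omits. Concentration of inner products carries this comparison over to finite samples.
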